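# Superconcentration over the singular bases of a random channel matrix and its application to Welch bound equality sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of a linear vector channel is usually evaluated per symbol and averaged over Haar distributed singular bases. We ask how much the *total* mutual information of a single channel matrix depends on these bases. We consider $K$ independent, identically distributed symmetric inputs with finite moments, a smooth symmetric memoryless channel, bounded singular values, and a number of outputs comparable to $K$. We prove that the variance over the bases is $O(1/K)$, with no restriction on the signal-to-noise ratio. For the Haar ensemble of Welch bound equality sequences on the Gaussian channel, at loads above one, we also identify the fluctuation. Up to an error $O(1/K)$ in root mean square, it is a multiple of the spread of the user powers. For every non-Gaussian input of the above class this multiple stays away from zero, so the variance has exact order $1/K$, and the normalized fluctuation is asymptotically Gaussian.

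## I. Introduction

In a linear vector channel, $K$ symbols are mixed by an $N\times K$ matrix $H$, and the $N$ results are observed through noise. When the symbols are not Gaussian, the mutual information has no closed form, and one turns to random matrices and the large system limit [2]. Kabashima [1] modelled correlated entries by drawing both singular bases of $H$ from Haar measure. Using the replica method, he computed the average mutual information per output for a general memoryless channel. His formula involves $H$ only through the eigenvalue distribution of $H^{\rm T}H$. Rigorous formulas of this kind include those for matrices with independent entries [3] and for Haar bases on the Gaussian channel at high noise [4].

An actual system uses one matrix, and what it conveys is the total mutual information $\mathcal I(H)$. Describing that matrix by its singular values discards of order $K^2$ parameters. By how many nats do these parameters move $\mathcal I(H)$?

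For Gaussian inputs and Gaussian noise they have no effect. The fluctuations of $\mathcal I$, which determine the outage probability, are then those of a log-determinant and are of order one in the usual fading models [5], [6]. For other inputs, the bounds we know of do not settle the question. Korada and Macris [7] bound the fluctuations by $O(\sqrt K)$ for binary inputs and independent matrix entries, and the concentration estimates in [3] are of the same order. On the Gaussian channel, the gradient formula of [8] and the Poincaré inequality improve this to $O(1)$. That still allows the bases to matter as much as the eigenvalues.

We show that their effect vanishes. For symmetric inputs and smooth symmetric channels, as specified in Section II, the fluctuation due to the bases is $O(K^{-1/2})$ nats in total (Theorem 1). The proof does not use replica symmetry, and it applies at phase transitions. For the example treated in [1], Welch bound equality sequences on the Gaussian channel, we show that this order is attained for non-Gaussian inputs, and we find the statistic responsible (Theorem 2).

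Such a gain over the Poincaré inequality is called superconcentration [9]. Higher derivatives have been used to improve concentration on spheres and Stiefel manifolds [10], [11], and symmetries have been used to improve variance bounds [12]. Our argument combines both ideas. A quarter turn in the plane of two columns leaves $\mathcal I$ unchanged, so only angular frequencies divisible by four occur. The standard commutation relation for raising and lowering operators then bounds a first derivative by a fourth. The fourth derivative is small because two independent transmissions through the same matrix are nearly orthogonal.

Section II defines the model. Section III proves the general bound. Section IV treats Welch bound equality sequences, and Section V summarizes the results.

## II. Model definition

All variables of the channel are real. The input $x\in\mathbb R^K$ has independent entries with a common law $P(x)$. With $\Delta=Hx$, the output follows

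$$P(y|x;H)=\prod_{\mu=1}^N P(y_\mu|\Delta_\mu).$$

Let $P(y;H)$ be the marginal of $y$. The information density and the total mutual information are

$$\imath=\ln\frac{P(y|x;H)}{P(y;H)},\qquad \mathcal I(H)=\mathbb E\,\imath ,$$

where $\mathbb E$ averages over $x$ and $y$ at fixed $H$. As in [1], we take

$$H=UDV^{\rm T},$$

with $U$ and $V$ independent Haar orthogonal matrices and $D$ a deterministic rectangular diagonal matrix. The load is $\beta=K/N$. We make three assumptions.

**(A1)** The prior is symmetric about zero and has finite moments of all orders.

**(A2)** $P(y|\Delta)$ is a positive density on a standard Borel space and is smooth in $\Delta$. For all $j,p\ge1$,

$$\sup_\Delta\int\Big|\frac{\partial_\Delta^jP(y|\Delta)}{P(y|\Delta)}\Big|^pP(y|\Delta)\,dy<\infty .$$

The channel is symmetric: an involution of the output space carries $P(\cdot|\Delta)$ to $P(\cdot|-\Delta)$.

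**(A3)** For a constant $b$, we have $\|D\|_{\rm op}\le b$ and $1/b\le\beta\le b$.

Assumption (A2) holds for the Gaussian channel $y=\Delta+\sigma z$, where $z$ is standard normal. It also holds for $y={\rm sign}(\Delta+\sigma z)$, for other symmetric quantizers of $\Delta+\sigma z$, and for $y=|\Delta+\sigma z|$. By (A1) and (A2), *$\mathcal I(H)$ is unchanged by permutations and sign changes of the rows or of the columns of $H$.*

An overline denotes the average over $U$ and $V$. We write ${\rm Var}$ for the corresponding variance and set $\|f\|^2=\overline{|f|^2}$. Norms $\|\cdot\|_{L^p}$ refer to $\mathbb E$. For vectors and tensors, $|\cdot|$ is the Euclidean norm and a dot is the Euclidean product. In Section III, constants $C$ depend only on $b$, on finitely many of the bounds in (A1) and (A2), and on the indices $p,r$ when these appear.

## III. Analysis

**Theorem 1.** *Under (A1)–(A3),*

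$${\rm Var}\,\mathcal I(H)\le C/K .$$

No convergence of the spectrum is required. For the Gaussian channel, $C$ is uniform over compact sets of $\sigma\in(0,\infty)$.

The theorem also applies conditionally on a random $D$ that is independent of the bases and satisfies (A3) with probability tending to one. For example, a matrix with independent $\mathcal N(0,1/N)$ entries has $\mathcal I(H)$ equal to a function of its singular values plus $O(K^{-1/2})$ in probability.

### A. An inequality for functions invariant under a quarter turn

Write $u\wedge w=uw^{\rm T}-wu^{\rm T}$. For antisymmetric $A$, define

$$L_Af(H)=\frac{d}{dt}f(He^{tA})\Big|_{t=0},\qquad L_{kl}=L_{e_k\wedge e_l},$$

and extend complex linearly in $A$. Then $[L_A,L_B]=L_{[A,B]}$, and each $L_{kl}$ is skew-adjoint for $\|\cdot\|$. The operators $L^{\rm row}_{\mu\nu}$ are defined in the same way through $H^{\rm T}$.

The smallest nonzero eigenvalue of $-\sum_{k<l}L_{kl}^2$ on $SO(n)$, $n\ge3$, is $n-1$. If $f$ is invariant under signed permutations of the $n$ coordinates, we may replace $O(n)$ by $SO(n)$, and all the norms $\|L_{kl}f\|$ are equal. The Poincaré inequality on $O(n)$ then reads

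$${\rm Var}\,f\le\frac n2\,\|L_{12}f\|^2 . \tag{1}$$

Put $n^\pm=(e_1\pm{\rm i}e_2)/\sqrt2$, and let $E_j^\pm=L_{n^\pm\wedge e_j}$ for $j\ge3$.

**Lemma 1.** *Let $f$ be smooth, possibly complex valued, and invariant under the quarter turn $H\mapsto He^{(\pi/2)\,e_1\wedge e_2}$. For any $j_1,\dots,j_4\ge3$,*

$$\|L_{12}f\|^2\le\sum_{\pm}\|E^\pm_{j_1}E^\pm_{j_2}E^\pm_{j_3}E^\pm_{j_4}f\|^2 .$$

*Proof.* Say that $g$ has weight $m$ if $L_{12}g={\rm i}mg$. Different weights are orthogonal. Direct computation gives

$$[L_{12},E_j^\pm]=\pm{\rm i}E_j^\pm,\qquad (E_j^+)^*=-E_j^-,\qquad [E_j^+,E_j^-]={\rm i}L_{12}.$$

Thus $E_j^\pm$ changes the weight by $\pm1$. For $g$ of weight $m$,

$$\|E_j^-g\|^2-\|E_j^+g\|^2=m\|g\|^2 .$$

When $m\ge4$, four applications of this identity give

$$\|E^-_{j_1}\cdots E^-_{j_4}g\|^2\ge m(m-1)(m-2)(m-3)\|g\|^2\ge m^2\|g\|^2 .$$

The same bound holds for $m\le-4$ with $E^+$ in place of $E^-$. The quarter turn multiplies the weight-$m$ component of $f$ by ${\rm i}^m$, so only multiples of four occur. Summing over the weights proves the lemma. ∎

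We will use the lemma with distinct indices, in which case the right side contains only ordinary derivatives. Indeed, if $A_1,\dots,A_r$ have pairwise products zero, the chain rule gives

$$L_{A_1}\cdots L_{A_r}f(H)=\nabla^rf(H)[HA_1,\dots,HA_r]. \tag{2}$$

The matrices $n^+\wedge e_j$ with distinct $j\ge3$ have this property, because $(n^+)^{\rm T}n^+=0$. The same is true for $n^-$.

### B. Moment estimates

We first reduce to a channel for which all differentiations are elementary. Choose increasing finite partitions of the output space that generate its $\sigma$-field and are closed under the involution. Report only the cell containing $y_\mu$, and with probability $\varepsilon$ replace it by a uniformly chosen cell.

The ratios $\partial^j_\Delta P/P$ of the new channel are conditional expectations of the old ones, so (A2) holds with the same bounds. The new channel has finitely many outputs, probabilities bounded below, and bounded derivatives. Its mutual information is therefore smooth in $H$. Letting $\varepsilon\to0$ and then refining the partition recovers $\mathcal I(H)$ for every $H$. We work with this finite channel until the last step of Section III-D.

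Define the score tensors

$$Z_r=\frac{\nabla^r_\Delta\prod_\mu P(y_\mu|\Delta_\mu)}{\prod_\mu P(y_\mu|\Delta_\mu)},\qquad r\ge1 .$$

**Lemma 2.** *Fix $H$ and $p\ge2$.*

*(a) For $w=x$ or $w=\Delta$ and every deterministic vector $a$, $\|w\cdot a\|_{L^p}\le C|a|$.*

*(b) Conditionally on $x$, $Z_r$ has mean zero, and $\|Z_r\cdot R\|_{L^p}\le C|R|$ for every deterministic tensor $R$.*

*(c) $\mathcal I(H)\le CK$ and $\mathbb E(\imath-\mathbb E[\imath|x])^2\le CK$.*

*Proof.* For martingale differences $d_i$, the inequalities of Burkholder and Minkowski give

$$\Big\|\sum_i d_i\Big\|_{L^p}^2\le C_p\sum_i\|d_i\|_{L^p}^2 .$$

This proves (a).

For (b), put $\zeta^{(j)}_\mu=\partial^j_\Delta P(y_\mu|\Delta_\mu)/P(y_\mu|\Delta_\mu)$. Given $x$, these variables are centered, have bounded moments, and are independent for different $\mu$. Sort the index tuples of $Z_r$ by their pattern of equalities and order. Each of the finitely many patterns contributes a sum

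$$\sum_{\mu_1<\dots<\mu_l}R'_{\mu_1\dots\mu_l}\,\zeta^{(j_1)}_{\mu_1}\cdots\zeta^{(j_l)}_{\mu_l},\qquad |R'|\le|R| .$$

Apply the martingale inequality in the last index and induct on $l$.

For (c), define for a single output

$$q(y)=\int P(y|t)\,\tfrac12e^{-|t|}dt,\qquad P_1(y)=\int_\Delta^{\Delta+1}P(y|t)\,dt\le2e^{|\Delta|+1}q(y).$$

By Cauchy–Schwarz,

$$P(y|\Delta)\le P_1(y)+\Big(P_1(y)\int_\Delta^{\Delta+1}\frac{(\partial_tP(y|t))^2}{P(y|t)}\,dt\Big)^{1/2}.$$

Hence (A2) gives $\sum_yP(y|\Delta)^2/P_1(y)\le C$, and so

$$\sum_y\frac{P(y|\Delta)^2}{q(y)}\le Ce^{|\Delta|}. \tag{3}$$

Jensen's inequality now yields $\mathcal I\le\sum_\mu\mathbb E\ln[P(y_\mu|\Delta_\mu)/q(y_\mu)]\le CK$.

Deleting output $\mu$ changes the information density by

$$\theta_\mu=\ln\frac{P(y_\mu|\Delta_\mu)}{P(y_\mu|y_{\setminus\mu};H)} .$$

Since $\mathbb Ee^{-\theta_\mu}=1$, its lower tail is exponentially small. For the upper tail, write $\theta_\mu=|\Delta_\mu|+\ln X_1+\ln X_2$, where

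$$X_1=e^{-|\Delta_\mu|}\frac{P(y_\mu|\Delta_\mu)}{q(y_\mu)},\qquad X_2=\frac{q(y_\mu)}{P(y_\mu|y_{\setminus\mu};H)} .$$

We have $\mathbb EX_1\le C$ by (3), and $\mathbb EX_2=1$. Together with (a), this gives $\mathbb E\theta_\mu^2\le C$. The outputs are independent given $x$, so the Efron–Stein inequality gives

$$\mathbb E(\imath-\mathbb E[\imath|x])^2\le\sum_\mu\mathbb E\theta_\mu^2\le CK. \qquad∎$$

### C. Derivatives of the mutual information

Fix $r\ge2$. For each slot $a\in[r]=\{1,\dots,r\}$, fix an index $k_a$ and one of the two families

$$B^a_j=e_{k_a}e_j^{\rm T}\quad\text{(type I)},\qquad B^a_j=e_je_{k_a}^{\rm T}\quad\text{(type II)} .$$

**Lemma 3.** *The tensor with entries*

$$G_{j_1\dots j_r}=\nabla^r\mathcal I(H)[HB^1_{j_1},\dots,HB^r_{j_r}]$$

*satisfies $\overline{|G|^2}\le CK^{r/2}$. The same holds with $B^a_jH$ in place of $HB^a_j$.*

A bound of order one on each entry would give only $K^r$. The lemma gains a square root in the dimension for each slot.

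*Proof.* Put $(M,w)=(H,x)$ in the first case and $(M,w)=(I,\Delta)$ in the second. Slot $a$ moves $\Delta$ in the direction $MB^a_jw$. This direction is $w_jMe_{k_a}$ for type I and $w_{k_a}Me_j$ for type II.

For a nonempty $A\subset[r]$, let $S_A$ be the tensor with entries $Z_{|A|}[MB^a_{j_a}w:a\in A]$. If $A$ has $l$ slots of type I and $m$ slots of type II, then, up to the order of the slots,

$$S_A=\omega_A\;w^{\otimes l}\otimes Y_A . \tag{4}$$

Here $\omega_A$ is a product of $m$ coordinates of $w$. The $m$-tensor $Y_A$ is obtained from $Z_{|A|}$ by inserting $Me_{k_a}$ in the type I slots and $Me_{j_a}$ in the type II slots. The map $Z_{|A|}\mapsto Y_A$ is linear, is determined by $H$, and has norm at most $C$.

Let a tilde denote an independent transmission through the same $H$. Lemma 2(b), applied to each entry, gives $\||Y_A|\|_{L^p}\le CK^{m/2}$. Conditioning on the second transmission and using Lemma 2 again, we obtain

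$$\|w\cdot\tilde w\|_{L^p}\le CK^{1/2},\qquad\|Y_A\cdot\tilde Y_A\|_{L^p}\le CK^{m/2}.$$

By Hölder's inequality, for every fixed $p$,

$$\|S_A\cdot\tilde S_A\|_{L^p}\le CK^{|A|/2}. \tag{5}$$

Write $\mathcal I=\mathbb E_x\sum_yP(y|x;H)\ln P(y|x;H)-\sum_yP(y;H)\ln P(y;H)$. Faà di Bruno's formula for $t\ln t$ gives

$$G=\mathbb E[\imath\,S_{[r]}]+\sum_{|\pi|\ge2}(-1)^{|\pi|}(|\pi|-2)!\;\mathbb E\Big[\bigotimes_{A\in\pi}S_A-\bigotimes_{A\in\pi}\mathbb E(S_A|y)\Big], \tag{6}$$

where $\pi$ runs over the set partitions of $[r]$. We bound each term separately.

Every tensor in the sum has the form $\mathbb E\bigotimes_{A\in\pi}S_A(x^A,y)$. The $x^A$ either all equal $x$ or are independent samples from the posterior. In both cases each pair $(x^A,y)$ has the law of $(x,y)$, which is the Nishimori identity [13]. The squared norm of the tensor is

$$\mathbb E\prod_{A\in\pi}S_A(x^A,y)\cdot S_A(\tilde x^A,\tilde y).$$

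By Hölder's inequality and (5), this is at most $CK^{r/2}$.

It remains to bound the first term of (6). Put

$$\mathcal U(x)=\mathbb E[\imath Z_r|x],\qquad u(x)=\mathbb E[\imath Y_{[r]}|x].$$

Since $Z_r$ is conditionally centered, Lemma 2(b) with $p=2$ gives, by duality,

$$|\mathcal U(x)|^2\le C\,\mathbb E\big[(\imath-\mathbb E[\imath|x])^2\,\big|\,x\big].$$

Thus $\mathbb E|\mathcal U|^2\le CK$ by Lemma 2(c). Let $l$ be the total number of type I slots. By (4) and Cauchy–Schwarz,

$$\big|\mathbb E[\imath S_{[r]}]\big|^2=\mathbb E\big[\omega\tilde\omega\,(w\cdot\tilde w)^l\,u\cdot\tilde u\big]\le CK^{l/2}\,\mathbb E|u|^2 . \tag{7}$$

If $l=0$, the right side is at most $CK\le CK^{r/2}$.

If $l\ge1$, then $|u|\le C\,|\mathcal U[Me_k,\cdot\,]|$, where $k$ is the index of one type I slot. Permuting columns in the first case, or rows in the second, shows that $\overline{\mathbb E|\mathcal U[Me_k,\cdot\,]|^2}$ does not depend on $k$. Moreover,

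$$\sum_k|\mathcal U[Me_k,\cdot\,]|^2\le\|M\|_{\rm op}^2\,|\mathcal U|^2 .$$

Therefore $\overline{\mathbb E|u|^2}\le C$, and the average of (7) is at most $CK^{l/2}\le CK^{r/2}$. ∎

### D. Assessment of the fluctuations

By Lemma 2(c) and (A3), Theorem 1 is trivial when $N$ or $K$ is bounded. We assume $N,K\ge12$.

Apply Lemma 1 to $\mathcal I$, and average over the choices of four distinct indices. There are of order $K^4$ such choices. By (2), the right side becomes a fourth derivative. Expanding each $n^\pm\wedge e_j$ into matrices of types I and II, and using Lemma 3 with $r=4$, gives

$$\|L_{12}\mathcal I\|^2\le CK^{-4}K^{2}=CK^{-2},\qquad\|L^{\rm row}_{12}\mathcal I\|^2\le CK^{-2}. \tag{8}$$

For Section IV we also need

$$\|L_{34}L_{12}\mathcal I\|^2\le CK^{-4}. \tag{9}$$

Let $E_j'^\pm$, $j\ge5$, be the operators of Lemma 1 for the plane $(3,4)$. They commute with rotations of the plane $(1,2)$. Applying Lemma 1 first in the plane $(3,4)$ and then in the plane $(1,2)$ gives

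$$\|L_{34}L_{12}\mathcal I\|^2\le\sum_{\epsilon,\epsilon'\in\{+,-\}}\|E^\epsilon_{j_1}\cdots E^\epsilon_{j_4}E'^{\epsilon'}_{j_5}\cdots E'^{\epsilon'}_{j_8}\mathcal I\|^2 .$$

For distinct $j_1,\dots,j_8\ge5$, the eight matrices involved have pairwise products zero. Averaging over these indices, and using (2) and Lemma 3 with $r=8$, gives the bound $CK^{-8}K^4$. This proves (9).

Finally, we remove the approximation of Section III-B. By Lemma 2(c) the convergence to $\mathcal I$ is bounded, so it holds in the norm $\|\cdot\|$. The bounds (8) and (9) pass to the limit, with derivatives read in the weak sense. Applying (1) in $U$ and in $V$ gives

$${\rm Var}\,\mathcal I\le\frac N2\|L_{12}^{\rm row}\mathcal I\|^2+\frac K2\|L_{12}\mathcal I\|^2\le\frac CK .$$

This proves Theorem 1. ∎

## IV. Example: Welch bound equality sequences

Take the Gaussian channel with noise variance $\sigma^2$, and let $\beta>1$. In the Welch bound equality ensemble of [1], all $N$ singular values equal $\sqrt\beta$. Kitagawa and Tanaka [14] studied its average performance by the replica method. Since its spectrum is fixed, all fluctuations of $\mathcal I$ come from the bases.

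The $k$th column $h_k$ of $H$ is the sequence of user $k$. In this ensemble the power $|h_k|^2$ equals one on average, but not exactly. We measure the spread of the powers by

$$\Psi=\sum_{k=1}^K\big(|h_k|^2-1\big)^2 .$$

**Theorem 2.** *Assume (A1), fix $\sigma>0$, and let $K\to\infty$ in this ensemble with $\beta\to\beta_\infty\in(1,\infty)$. There is a bounded deterministic sequence $\kappa=\kappa_K$ such that*

$${\rm Var}(\mathcal I+\kappa\Psi)\le CK^{-2}. \tag{10}$$

*If the prior is not Gaussian (a point mass counts as Gaussian), then $\liminf\kappa>0$ and*

$$\frac{K\,{\rm Var}\,\mathcal I}{\kappa^2}\to8(\beta_\infty-1)^2,\qquad\frac{\sqrt K\,(\mathcal I-\overline{\mathcal I})}{\kappa}\Rightarrow\mathcal N\big(0,\,8(\beta_\infty-1)^2\big). \tag{11}$$

In particular, the order $1/K$ in Theorem 1 is attained by binary inputs at every noise level and every load above one. Constants in this section may depend on the prior, $\sigma$ and $\beta_\infty$.

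Put $\alpha=1/\beta$ and $\lambda=\beta/\sigma^2$. Then $\mathcal I$ is a smooth function of $\Pi=H^{\rm T}H/\beta$, which is a uniformly random projection of rank $N$.

We use two known formulas for the Gaussian channel [8], [15]. Regard the mutual information as a function of $Q=H^{\rm T}H/\sigma^2$, and let $\Sigma$ be the posterior covariance matrix. Its first and second derivatives in symmetric directions $A,B$ are

$$\tfrac12\,\mathbb E\,{\rm tr}(\Sigma A)\qquad\text{and}\qquad-\tfrac12\,\mathbb E\,{\rm tr}(\Sigma A\Sigma B). \tag{12}$$

Since $0\preceq\mathbb E\Sigma\preceq CI$, the first formula shows that $|L_{12}\mathcal I|\le C$ for every $H$ in the ensemble.

### A. Reduction to the user powers

Let $T$ be the upper left $2\times2$ block of $\Pi$. The group $O(K-2)$, acting on the other coordinates, is transitive on the projections with a given $T$. Let $\phi(T)$ be the average of $\mathcal I$ over this group. The averaging commutes with $L_{12}$. Inequality (1) on $O(K-2)$, applied to $L_{12}\mathcal I$, therefore gives with (9)

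$$\|L_{12}\mathcal I-L_{12}\phi\|^2\le CK^{-3}. \tag{13}$$

We next represent $\phi$ by a channel with two outputs. Let $\Pi^+$ be a uniformly random projection of rank $N$ in $\mathbb R^{K-2}$. Let $W$ be a uniformly random orthonormal pair of vectors in its range, and put $\Pi'=\Pi^+-WW^{\rm T}$. For $0\prec T\prec I$, the matrix

$$\begin{pmatrix}0&0\\0&\Pi'\end{pmatrix}+FF^{\rm T},\qquad F=\begin{pmatrix}T^{1/2}\\W(I-T)^{1/2}\end{pmatrix},$$

has the law of $\Pi$ conditioned on $T$. In Sections IV-A and IV-B, $\mathbb E$ also averages over $\Pi^+$ and $W$.

Split $x=(x_B,x')$ with $x_B\in\mathbb R^2$, and put $\xi=W^{\rm T}x'$. Let $\nu$ be the law of $\xi$ given $\Pi^+$, $W$ and the observation $y'=\Pi'(\sqrt\lambda\,x'+z')$. The chain rule for mutual information gives

$$\phi(T)={\rm const}+\mathbb E\,\Phi(T,\nu), \tag{14}$$

where

$$\Phi(T,\nu)=I\Big(x_B,\xi\;;\;\sqrt\lambda\,\big(T^{1/2}x_B+(I-T)^{1/2}\xi\big)+z\Big).$$

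In this definition $\xi\sim\nu$ is independent of $x_B$, and $z$ is standard normal in $\mathbb R^2$.

With $\eta=(x_B,\xi)$ and $R=\sqrt\lambda\,(T^{1/2},(I-T)^{1/2})$, we have

$$\Phi=-\mathbb E_{\eta,z}\ln\int e^{-\frac12|R(\eta-\eta')|^2-z\cdot R(\eta-\eta')}\,P(d\eta').$$

Its derivatives in $R$ up to order three are expectations of polynomials of degree at most six in $z$, $\eta$ and posterior samples of $\eta$. Each sample has the law of $\eta$. By Hölder's inequality, the derivatives of $\Phi$ in $T$ up to order three are therefore bounded by $C(1+\int|\xi|^6d\nu)$, locally uniformly in $0\prec T\prec I$. Since $\mathbb E|\xi|^6\le C$, the same derivatives of $\phi$ are bounded uniformly in $K$ near $T=\alpha I$.

Put $\delta=T-\alpha I$. The function $\phi$ is invariant under signed permutations of the two coordinates. Its Taylor polynomial of degree two therefore has the form

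$$c_0+c_1\,{\rm tr}\,\delta+c_2({\rm tr}\,\delta)^2+c_3\,{\rm tr}\,\delta^2-\kappa\beta^2(\delta_{11}^2+\delta_{22}^2). \tag{15}$$

This defines $\kappa$ and shows that it is bounded.

The operator $L_{12}$ annihilates the first four terms of (15) and sends the last to $-\kappa L_{12}\Psi$. Since $L_{12}\delta=[\delta,e_1\wedge e_2]$, the Taylor remainder contributes $O(|\delta|^3)$ near $\delta=0$. Away from $\delta=0$, both $L_{12}\phi$ and $L_{12}\Psi$ are bounded. Thus

$$|L_{12}\phi+\kappa L_{12}\Psi|\le C|\delta|^3$$

everywhere. Using $\overline{|\delta|^6}\le CK^{-3}$ and (13), we obtain $\|L_{12}(\mathcal I+\kappa\Psi)\|^2\le CK^{-3}$. Inequality (1) now gives (10).

### B. Positivity of the coefficient

We show that $\nu$ is asymptotically Gaussian and then compute $\kappa$ from (14).

Consider the observation $y^+=\Pi^+(\sqrt\lambda\,x'+z')$. Denote its posterior average by $\langle\cdot\rangle$, its posterior mean by $\hat x$, and its posterior covariance by $\Sigma$. The following estimate holds at each noise level, with no averaging over $\lambda$.

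**Lemma 4.** $\mathbb E|\Sigma\Pi^+|^2\le CK^{7/4}$.

*Proof.* Fix $\Pi^+$, and write $g(\lambda)=\mathbb E|\Sigma\Pi^+|^2$. By (12), $g=-\frac{d}{d\lambda}\mathbb E\,{\rm tr}\,\Sigma$. Hence $\int_\lambda^{\lambda+1}g\le CK$.

With four independent posterior samples, put $a=x^1-x^2$ and $a'=x^3-x^4$. Then

$$g=\tfrac14\,\mathbb E\big\langle(a\cdot a')(a\cdot\Pi^+a')\big\rangle .$$

The integrand has $L^2$ norm at most $CK^2$. Rescale the observation to $\check y=y^+/\sqrt\lambda$. The logarithmic derivative in $\lambda$ of the joint density of $(\check y,x^1,\dots,x^4)$ is

$$\sum_{i=1}^4\ell(x^i)-3\langle\ell\rangle,\qquad\ell(x')=\frac N{2\lambda}-\frac12|\check y-\Pi^+x'|^2 .$$

Each $\ell(x^i)$ is a multiple of a centered chi-square variable, with $L^2$ norm $O(\sqrt K)$. Thus $|g'|\le CK^{5/2}$ on $[\lambda,\lambda+1]$. For $0<h\le1$ it follows that

$$g(\lambda)\le CK/h+CK^{5/2}h .$$

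Take $h=K^{-3/4}$. ∎

Put $e=\Pi^+(x'-\hat x)$ and $v^+=\langle|e|^2\rangle/N$. For two posterior samples, Lemma 4 gives

$$\mathbb E\langle(e^1\cdot e^2)^2\rangle=\mathbb E|\Pi^+\Sigma\Pi^+|^2=o(K^2).$$

We also have

$$|e|^2=|\Pi^+x'|^2-|\Pi^+\hat x|^2-2\hat x\cdot e .$$

The first term has variance $O(K)$ given $\Pi^+$. The second is constant under the posterior. The third satisfies $\mathbb E\langle(\hat x\cdot e)^2\rangle\le\mathbb E\big[|\hat x|^2|\Sigma\Pi^+|\big]=o(K^2)$. Therefore, in probability,

$$|e|^2/N-v^+\to0,\qquad e^1\cdot e^2/N\to0 . \tag{16}$$

We now use the projection argument of Diaconis and Freedman [16]. Given $\Pi^+$, the frame $W$ is independent of $(x',y^+)$. For fixed $\theta\in\mathbb R^2$,

$$\mathbb E_W\exp({\rm i}\theta\cdot W^{\rm T}a)=\exp\big(-|\theta|^2|a|^2/2N\big)+o(1)$$

uniformly over $a$ in the range of $\Pi^+$. Applying this to $a=e^1$ and $a=e^1-e^2$, and using (16), gives

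$$\mathbb E\Big|\big\langle\exp({\rm i}\theta\cdot W^{\rm T}e)\big\rangle-\exp(-v^+|\theta|^2/2)\Big|^2\to0 . \tag{17}$$

The observation $y^+$ consists of $y'$ and $t=W^{\rm T}y^+$. So the law of $\xi=W^{\rm T}\hat x+W^{\rm T}e$ given $\Pi^+$, $W$ and $y^+$ is

$$\nu^t(d\xi)\propto e^{-|t-\sqrt\lambda\,\xi|^2/2}\,\nu(d\xi).$$

The sixth moment bound makes $\nu$ tight in the space of probability measures with the quadratic Wasserstein metric. The variables $t$, $W^{\rm T}\hat x$ and $v^+$ are also tight. Given any subsequence, pass to a further subsequence along which all four converge jointly in law, and call the limiting measure $\nu_\infty$.

The map $(\nu,t,\lambda)\mapsto\nu^t$ is continuous. By (17), the tilted measure $\nu_\infty^t$ is almost surely an isotropic Gaussian. Undoing the quadratic tilt shows that the probability measure $\nu_\infty$ is also an isotropic Gaussian. Write its covariance as $vI$, where $v\in[0,\infty)$ may be random.

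The differential entropy of a random vector plus standard Gaussian noise is continuous in the quadratic Wasserstein metric [17]. Also $0\le\Phi\le C(1+\int|\xi|^2d\nu)$, which is uniformly integrable. Hence $\mathbb E\Phi(T,\nu)\to\mathbb E\Phi(T,\nu_\infty)$ for each $T$. The uniform bound on third derivatives implies that the Hessians converge too. In the rest of this subsection, $\alpha,\beta,\lambda$ denote their limits.

For the Gaussian measure $\nu_\infty$, put $c=v+1/\lambda$. The chain rule gives

$$\Phi(T,\nu_\infty)=I_2\big(T(cI-vT)^{-1}\big)+\tfrac12\ln\det\big(\lambda(cI-vT)\big), \tag{18}$$

where $I_2(S)=I(x_B;S^{1/2}x_B+z)$. We compare the second derivatives of (18) at $T=\alpha I$ in the directions

$$A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The determinant is the same along the two lines. Along $T=\alpha I+uA_i$, the argument of $I_2$ equals $sI+us'A_i+\frac12u^2s''I+O(u^3)$. Here $s,s',s''$ are the value and derivatives of $\tau/(c-v\tau)$ at $\tau=\alpha$, so that

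$$s=\frac1{\sigma^2+(\beta-1)v},\qquad s'=\beta s(1+vs).$$

Let $\chi_s$ be the posterior variance of one symbol $x_1$ given $\sqrt s\,x_1+z_1$. By (12), the second derivative of $I_2$ at $sI$ is $-\mathbb E\chi_s^2$ in the direction $A_1$ and $-(\mathbb E\chi_s)^2$ in the direction $A_2$. The difference of the two second derivatives of (18) is therefore $-s'^2\mathcal V(s)$, where

$$\mathcal V(s)=\mathbb E\chi_s^2-(\mathbb E\chi_s)^2 .$$

By (15), the corresponding difference for $\phi$ is $-4\kappa\beta^2$. Along the subsequence we obtain

$$\kappa\to\tfrac14\,\mathbb E_v\big[s^2(1+vs)^2\,\mathcal V(s)\big]. \tag{19}$$

Since $v$ is finite, $s>0$. If $\mathcal V(s)=0$, then

$$h\mapsto\ln\int e^{hx-sx^2/2}P(dx)$$

has constant second derivative, which forces the prior to be Gaussian. For a non-Gaussian prior, the limit (19) is thus strictly positive. The initial subsequence was arbitrary, so $\liminf\kappa>0$.

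### C. The limit law

By (10), it remains to study $\Psi=\beta^2\Psi_0$, where

$$\Psi_0=\sum_k\big(e_k^{\rm T}(\Pi-\alpha I)e_k\big)^2 .$$

On the unit sphere, the quartic $a\mapsto(a^{\rm T}(\Pi-\alpha I)a)^2$ is a sum of spherical harmonics of degrees $4$, $2$ and $0$. The degree-two part sums to zero over an orthonormal basis, and the constant part does not depend on $\Pi$. Hence $\Psi_0-\overline{\Psi_0}$ is an eigenfunction of $-\sum_{k<l}L_{kl}^2$ with eigenvalue $4(K+2)$. Its squared gradient is

$$\Gamma=\sum_{k<l}(L_{kl}\Psi_0)^2=16\sum_{k<l}\Pi_{kl}^2(\Pi_{kk}-\Pi_{ll})^2 .$$

Write $\Pi=X^{\rm T}(XX^{\rm T})^{-1}X$ with $X$ an $N\times K$ standard Gaussian matrix, or equivalently represent each fixed corner of $\Pi$ as a ratio of Wishart matrices. The central limit theorem shows that a fixed corner of $\sqrt K(\Pi-\alpha I)$ converges, with all moments, to a symmetric matrix with independent centered Gaussian entries. Their variances are $2\alpha(1-\alpha)$ on the diagonal and $\alpha(1-\alpha)$ off it.

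The terms of $\Gamma$ indexed by disjoint pairs are therefore asymptotically uncorrelated after scaling by $K^2$, and

$$\overline\Gamma-32\alpha^2(1-\alpha)^2\to0,\qquad{\rm Var}\,\Gamma\to0 .$$

The eigenvalue equation gives ${\rm Var}\,\Psi_0=\overline\Gamma/(4(K+2))$. Hence

$$K\,{\rm Var}\,\Psi\to8(\beta_\infty-1)^2 .$$

Meckes [18, Theorem 1] proved the following. If $f$ is an $L^2$-normalized Laplace eigenfunction with eigenvalue $-\mu<0$ on a compact Riemannian manifold without boundary, then its law is within total variation distance

$$\frac2\mu\,\mathbb E\big||\nabla f|^2-\mathbb E|\nabla f|^2\big|$$

of the standard normal law. For the normalization of $\Psi_0-\overline{\Psi_0}$ on $SO(K)$, this bound is at most $2({\rm Var}\,\Gamma)^{1/2}/\overline\Gamma$, which tends to zero. Combining this with (10) and $\liminf\kappa>0$ proves (11), and completes the proof of Theorem 2. ∎

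## V. Summary

For symmetric product priors with finite moments and smooth symmetric memoryless channels, with bounded singular values and $N$ comparable to $K$, the Haar bases of the channel matrix change the total mutual information by $O(K^{-1/2})$ nats in root mean square. The reduction to singular values in [1] therefore holds for a typical individual matrix, without division by the system size. For the Welch bound equality ensemble on the Gaussian channel with non-Gaussian inputs, this order is exact. The remaining fluctuation is, to leading order, a loss proportional to the spread of the user powers.

We have not evaluated the mean $\overline{\mathcal I}$. Nor have we identified the law of $v$ in (19) or shown that $\kappa$ converges. Asymmetric priors, asymmetric channels and noiseless quantizers lie outside our assumptions and remain to be studied.
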